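# A SHORT PROOF OF EXISTENCE, UNIQUENESS AND CONVERGENCE FOR TYLER'S *M*-ESTIMATOR OF SCATTER

Claude

*Autonomous unpublished manuscript*

Suppose a distribution on $\mathbb R^m$, centered at the origin, has no atom there and gives every subspace of dimension $r$, $0<r<m$, probability less than $r/m$. It is known that Tyler's scatter equation then has a positive definite solution, that this solution is unique up to scale, and that the fixed point algorithm converges to a solution from any positive definite start. A short self-contained proof of all three statements is given. It rests on the monotonicity of the fixed point map, a trace identity and the Cauchy–Schwarz inequality. No likelihood, determinant, derivative, convexity argument or fixed point theorem is used. One argument covers both samples and populations.

*AMS subject classifications.* Primary 62H12; secondary 62G35, 47H07.

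*Key words and phrases.* Fixed point algorithm, $M$-estimation, multivariate scatter, order-preserving map, radial isotropic position.

## 1. Introduction and summary.

Let $\mathbf X$ be a random vector in $\mathbb R^m$ with distribution $P$ and known center, taken to be $\mathbf 0$, and suppose $P(\{\mathbf 0\})=0$. The scatter matrix of Tyler (1987) is a symmetric positive definite solution of

$$T(V)=V,\qquad\text{where}\quad T(V)=m\,E\{\mathbf X\mathbf X'/\mathbf X'V^{-1}\mathbf X\}. \tag{1.1}$$

His estimator is obtained when $P$ is the empirical distribution $P_n$ of a sample. The main theorem of that paper, Theorem 2.2, constructs the estimator as the limit of a normalized form of the iteration $V_{k+1}=T(V_k)$. It assumes $P_n(S)<1/m$ for all proper subspaces $S$, together with an eigenvalue bound at some step of the iteration. Kent and Tyler (1988) showed that $P_n(S)<\dim(S)/m$ suffices, for any starting value. General distributions are treated by Auderset, Mazza and Ruh (2005) and by Dümbgen, Pauly and Schweizer (2015). Existence also arises as the problem of radial isotropic position (Barthe (1998), Forster (2002)); see Franks and Moitra (2020) for the connection.

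The shortest complete proofs known to the present author study the criterion

$$\log\det V+m\,E\log(\mathbf X'V^{-1}\mathbf X/\mathbf X'\mathbf X). \tag{1.2}$$

They have four parts. Differentiation identifies the critical points of (1.2) with the solutions of (1.1). A coercivity estimate shows that a minimum exists. Strict convexity along geodesics, apart from the direction of scale, gives uniqueness. Finally, a majorization inequality shows that the algorithm decreases (1.2). A self-contained account is given by Dümbgen, Pauly and Schweizer (2015); see also Wiesel (2012) and Lerman and Zhang (2026). The delicate part is coercivity. Since the eigenvalues of $V$ may degenerate at different rates, the subspace condition has to be summed along a chain of subspaces. For samples, one may instead expand a determinant by the Cauchy–Binet formula, in the manner of Barthe (1998), but a similar summation is then needed to find a dominant term.

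The proof in Section 2 needs none of these four parts. For existence, the increasing sequence $W_{k+1}=I+T(W_k)$ is normalized to have trace one. Taking a trace shows that the range $S$ of any limit point satisfies $\dim(S)\le mP(S)$. The subspace condition, applied to this one subspace, makes the limit point nonsingular, and it is then a solution. No rates are compared. Uniqueness and convergence both follow from a single inequality: in coordinates where $I$ is a solution, $\operatorname{tr}T(V)\le\operatorname{tr}V$.

Several ingredients have been used before. Pascal, Chitour, Ovarlez, Forster and Larzabal (2008) use the monotonicity and homogeneity of $T$ to analyze the algorithm, after obtaining existence from the likelihood; see also Kent and Tyler (1991). Adding a multiple of $I$ to $T$ is the device behind the shrinkage estimators of Chen, Wiesel and Hero (2011), Pascal, Chitour and Quek (2014) and Sun, Babu and Palomar (2014). Perturbing an order-preserving map and passing to a normalized limit is a standard method in nonlinear Perron–Frobenius theory; see Lemmens and Nussbaum (2012). Chitour, Couillet and Pascal (2014) obtain Tyler's estimator as a limit of other $M$-estimators, but take its existence as known. The equality case of the Cauchy–Schwarz inequality used below appears in Tyler's consistency proof, at his (3.6). The contribution here is the way these ingredients are combined into a complete proof, which the author has not seen elsewhere. The existence, uniqueness and convergence statements themselves are not new.

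Uniqueness is given in Corollary 2.1, existence in Lemma 2.1 and convergence in Theorem 2.2. Corollary 2.2 recovers Tyler's Theorem 2.2 and his Corollaries 2.1–2.3. The distribution theory in his Sections 3 and 4 is not revisited.

## 2. Existence and uniqueness.

For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite, and $V>0$ means that $V$ is positive definite. A subspace $S$ is called proper if $0<\dim(S)<m$. Two conditions on $P$ are used.

**CONDITION 2.1.** The distribution satisfies $P(\{\mathbf 0\})=0$, and in addition:

(i) $P(S_1\cup S_2)<1$ whenever $\mathbb R^m$ is the direct sum of proper subspaces $S_1$ and $S_2$;

(ii) $P(S)<\dim(S)/m$ for every proper subspace $S$.

Condition (ii) implies (i), since $\dim(S_1)+\dim(S_2)=m$.

The matrix inside the expectation in (1.1) has norm at most the largest eigenvalue of $V$. Hence $T$ is finite and, by bounded convergence, continuous on $\{V>0\}$. Its values are positive semidefinite. From the definition, and because inversion reverses the order of positive definite matrices,

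$$T(cV)=cT(V)\ \text{ for } c>0,\qquad T(V)\le T(W)\ \text{ for } 0<V\le W, \tag{2.1}$$

and

$$\operatorname{tr}\{V^{-1}T(V)\}=m. \tag{2.2}$$

If $\mathbf X$ is replaced by $A\mathbf X$ with $A$ nonsingular, then neither part of Condition 2.1 is affected, and the new map sends $AVA'$ to $AT(V)A'$. Thus, whenever (1.1) has a solution $V_0>0$, the choice $A=V_0^{-1/2}$ allows one to assume $T(I)=I$.

**THEOREM 2.1.** *Suppose Condition* 2.1(i) *holds and* $T(I)=I$. *Then* $\operatorname{tr}T(V)\le\operatorname{tr}V$ *for every* $V>0$, *with equality only if* $V$ *is a multiple of* $I$.

PROOF. Put $\boldsymbol\theta=\mathbf X/\|\mathbf X\|$, so that $mE(\boldsymbol\theta\boldsymbol\theta')=I$. The Cauchy–Schwarz inequality for $V^{1/2}\boldsymbol\theta$ and $V^{-1/2}\boldsymbol\theta$ gives $1\le(\boldsymbol\theta'V\boldsymbol\theta)(\boldsymbol\theta'V^{-1}\boldsymbol\theta)$, with equality only if $\boldsymbol\theta$ is an eigenvector of $V$. Therefore

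$$\operatorname{tr}T(V)=mE\{1/\boldsymbol\theta'V^{-1}\boldsymbol\theta\}\le mE(\boldsymbol\theta'V\boldsymbol\theta)=\operatorname{tr}V.$$

If equality holds, then $\mathbf X$ is almost surely an eigenvector of $V$. So $P(S\cup S^\perp)=1$ for any eigenspace $S$ of $V$, and Condition 2.1(i) forces $S=\mathbb R^m$. □

**COROLLARY 2.1.** *Under Condition* 2.1(i), *any two positive definite solutions of* (1.1) *are proportional.*

PROOF. Take one solution to be $I$. The other gives equality in Theorem 2.1. □

The next lemma supplies a solution.

**LEMMA 2.1.** *Under Condition* 2.1(ii), *equation* (1.1) *has a positive definite solution.*

PROOF. Let $W_1=I$ and $W_{k+1}=I+T(W_k)$. Since $W_1\le W_2$, induction with (2.1) shows that the sequence is increasing. If it were bounded, it would converge to some $W>0$ with $W=I+T(W)$, and (2.2) would give $m=\operatorname{tr}(W^{-1})+m$, which is impossible. Hence $t_k=\operatorname{tr}W_k\to\infty$.

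Put $U_k=W_k/t_k$. Dividing $W_k\le W_{k+1}$ by $t_k$ gives

$$U_k\le t_k^{-1}I+T(U_k). \tag{2.3}$$

Along a subsequence, $U_k$ converges to a positive semidefinite matrix $U$ of trace one. For fixed $\delta>0$, this subsequence eventually satisfies $U_k\le U+\delta I$, so (2.1) and (2.3) give $U\le T(U+\delta I)$.

Let $S$ be the range of $U$ and $U^+$ its Moore–Penrose inverse. Diagonalizing $U$ shows that, as $\delta\downarrow0$, the form $\mathbf x'(U+\delta I)^{-1}\mathbf x$ increases to $\mathbf x'U^+\mathbf x$ if $\mathbf x\in S$, and to $\infty$ otherwise. By bounded convergence,

$$U\le m\int_S\frac{\mathbf x\mathbf x'}{\mathbf x'U^+\mathbf x}\,dP(\mathbf x). \tag{2.4}$$

Multiplying by the positive semidefinite matrix $U^+$ and taking the trace yields

$$\dim(S)\le mP(S).$$

Since $U\ne0$, Condition 2.1(ii) forces $S=\mathbb R^m$. Thus $U>0$, and (2.4) reads $U\le T(U)$. The positive semidefinite matrix $U^{-1/2}\{T(U)-U\}U^{-1/2}$ has trace zero by (2.2), and so $T(U)=U$. □

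**THEOREM 2.2.** *Suppose Condition* 2.1(ii) *holds. For every* $V_1>0$, *the iterates* $V_{k+1}=T(V_k)$ *are positive definite and converge to a positive definite solution of* (1.1). *This solution is unique up to a positive factor.*

PROOF. By Lemma 2.1, assume $T(I)=I$. Choose $a,b>0$ with $aI\le V_1\le bI$. By (2.1), $aI\le V_k\le bI$ for all $k$. By Theorem 2.1, $\operatorname{tr}V_k$ decreases to a limit $\tau$. Any limit point $V$ of the sequence is positive definite, and continuity of $T$ gives $\operatorname{tr}T(V)=\tau=\operatorname{tr}V$. Theorem 2.1 then gives $V=(\tau/m)I$. The bounded sequence $V_k$ has this single limit point, so it converges to it, and the limit solves (1.1). Uniqueness is Corollary 2.1. □

This completes the proof of the main result. To put it in Tyler's notation, consider a sample $\mathbf x_1,\dots,\mathbf x_n$ of nonzero vectors. For $\Gamma>0$, let

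$$M(\Gamma)=m\operatorname{ave}\{\Gamma^{1/2}\mathbf x_i\mathbf x_i'\Gamma^{1/2}/\mathbf x_i'\Gamma\mathbf x_i\}=\Gamma^{1/2}T(\Gamma^{-1})\Gamma^{1/2},$$

where $T$ is formed from $P_n$. His algorithm is

$$\Gamma_{k+1}=\Gamma_k^{1/2}M(\Gamma_k)^{-1}\Gamma_k^{1/2}\big/\operatorname{tr}\{\Gamma_kM(\Gamma_k)^{-1}\}. \tag{2.5}$$

**COROLLARY 2.2.** *Let* $P=P_n$ *be the empirical distribution of a sample of nonzero vectors.*

(a) *If the sample contains* $m+1$ *vectors, any* $m$ *of which are linearly independent, then* (1.1) *has at most one positive definite solution up to scale.*

(b) *If* $P_n(S)<\dim(S)/m$ *for every proper subspace* $S$, *then for every* $\Gamma_1>0$ *the sequence* (2.5) *converges to the unique* $\Gamma>0$ *with* $M(\Gamma)=I$ *and* $\operatorname{tr}\Gamma=1$.

PROOF. (a) A proper subspace $S$ contains at most $\dim(S)$ of the $m+1$ vectors. Two complementary proper subspaces therefore contain at most $m$ of them. So Condition 2.1(i) holds and Corollary 2.1 applies.

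(b) The right side of (2.5) is $T(\Gamma_k^{-1})^{-1}$ divided by its trace. Let $V_1=\Gamma_1^{-1}$ and $V_{k+1}=T(V_k)$. By homogeneity, $\Gamma_k=V_k^{-1}/\operatorname{tr}(V_k^{-1})$ for $k\ge2$. Since $M(\Gamma)=I$ is equivalent to $T(\Gamma^{-1})=\Gamma^{-1}$, the claim follows from Theorem 2.2. □

Part (a) is Tyler's Corollary 2.1. The hypotheses of his Theorem 2.2 and Corollaries 2.2 and 2.3 each imply $P_n(S)<1/m$ for all proper $S$. Part (b) therefore contains all three, without his eigenvalue condition or special starting values. It also covers any sample of size $n>m$ in which every $m$ vectors are linearly independent, since then $P_n(S)\le\dim(S)/n$ for proper $S$. A population with a density has $P(S)=0$ for all proper $S$, and is covered directly by Theorem 2.2.

**REMARK 2.1.** The subspace condition in Theorem 2.2 cannot be weakened, as the following known argument shows (see Franks and Moitra (2020), Appendix D). Suppose $P(\{\mathbf 0\})=0$ and (1.1) has a positive definite solution that is unique up to scale. Take the solution to be $I$, and let $\Pi$ be the orthogonal projection onto a proper subspace $S$. Then

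$$\dim(S)=mE(\boldsymbol\theta'\Pi\boldsymbol\theta)\ge mP(S).$$

Equality would put $\boldsymbol\theta$ in $S\cup S^\perp$ almost surely, making it an eigenvector of $V=I+\Pi$. This would give $T(V)=mE(V\boldsymbol\theta\boldsymbol\theta')=V$, contrary to uniqueness.

**REMARK 2.2.** Tyler deduces uniqueness from his Theorem 2.1. That theorem asserts, under the hypothesis of Corollary 2.2(a), that $M(\Gamma_1)=M(\Gamma_2)$ only for proportional $\Gamma_1$ and $\Gamma_2$. Corollary 2.2(a) proves this when the common value is $I$, which is the case that concerns the estimator. For other common values the assertion can fail.

Let $m=2$, and let the sample consist of five copies of $(1,3)'$, five copies of $(1,-3)'$ and one copy of $(0,1)'$. Put

$$A=\begin{pmatrix}5&1\\1&1\end{pmatrix},\qquad \Gamma=A^2=\begin{pmatrix}26&6\\6&2\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

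The images of the three vectors under $A$ are proportional to $(2,1)'$, $(1,-1)'$ and $(1,1)'$, and so $M(\Gamma)=\tfrac{2}{11}\operatorname{diag}(7,4)$. Up to signs, the sample is invariant under $D$. Hence $M(D\Gamma D)=DM(\Gamma)D=M(\Gamma)$, although $D\Gamma D$ is not proportional to $\Gamma$.
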